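# A Second-Order Efficiency Bound for Censored Quantile Regression with Many Controls

Claude

*Autonomous unpublished manuscript*

**Abstract.** Standard estimators for quantile regression with fixed censoring, including the debiased estimator of Hong (2023), build their score from the observations whose conditional quantile exceeds the censoring point. This paper determines how much the remaining observations are worth. I assume a linear conditional quantile, a known censoring point, a known Lipschitz bound on the latent density, sub-Gaussian covariates, and rank and margin conditions. Around any distribution that meets the Lipschitz bound strictly, the local minimax mean squared error for the treatment coefficient is at least
$$1\big/\{NI+(\kappa+o(1))(N\Lambda)^{4/5}\}.$$
Here $I$ is the Newey–Powell information, $\Lambda$ is an explicit feature of the design at the censoring point, and $\kappa\in(0.997,1.577)$ is a universal constant. I construct estimators showing that the bound is exact when the number of regressors $p$ and the sparsity $s$ satisfy $s\log(pN)=O(N^{1/15})$ and the density weights obey a similar complexity restriction. Under the same conditions, the same quantity determines the shortest fixed-length confidence interval.

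## 1 Introduction

Wages, expenditures and asset holdings often pile up at a known limit. Quantile regression handles such outcomes without a parametric error distribution, because a conditional quantile above the limit is unaffected by censoring. Since Powell (1986), the usual strategy has been to locate the observations with this property and run a quantile regression on them. Hong (2023) carries the strategy over to high-dimensional controls and proposes a $\sqrt N$ confidence interval for a treatment coefficient.

I ask how far the precision of such a procedure can be improved. The first-order answer is known: optimal weights reduce the variance to the bound $1/(NI)$ of Newey and Powell (1990). That bound assigns no value to the observations whose quantile is censored.

Two of Hong's regularity conditions nevertheless bear on these observations. The latent density has a bounded derivative, also below the censoring point, and a margin condition controls how many quantiles lie near that point. If a quantile lies within $\delta$ of the censoring point, the distribution function can be extrapolated to it with error of order $\delta^2$. About $N\delta$ observations qualify, so their sampling error is of order $(N\delta)^{-1/2}$. The two errors balance at $\delta=N^{-1/5}$, which suggests a gain worth order $N^{4/5}$ observations.

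I prove that this order is correct and identify the constant. Under the smoothness, design and margin conditions of Section 3.3, the relevant information is
$$\mathcal I_N(\kappa)=NI+\kappa(N\Lambda)^{4/5}.$$
Theorem 1 shows that no estimator or fixed-length interval does better on a shrinking neighborhood of a distribution that meets the Lipschitz bound strictly. It also shows that the second term is unavailable to procedures that use only the outcomes in the selected subsample. Theorem 2 attains every constant below $\kappa$ under additional sparsity and complexity conditions. These allow $p\gg N$, but the required sparsity is considerably stronger than in Hong (2023).

### 1.1 Literature review

Buchinsky and Hahn (1998) and Chernozhukov and Hong (2002) select the subsample through an estimated censoring probability. Müller and van de Geer (2016) study a penalized Powell estimator. Hong (2023) combines subsample selection with the orthogonal scores of Belloni, Chernozhukov and Kato (2019). To my knowledge, the first-order bound of Newey and Powell (1990) is the sharpest efficiency result for this model.

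Second-order minimax theory goes back to Levit (1980) and Bickel (1981), from whom I take the use of minimal Fisher information and the squared-cosine prior. Golubev and Levit (1996) treat distribution functions, Golubev and Härdle (2000) partially linear models, and Dalalyan, Golubev and Tsybakov (2006) shift estimation. For uncensored quantile regression, Kaplan and Sun (2017) and Fernandes, Guerre and Horta (2021) show that smoothing lowers the second-order risk. With a Lipschitz density, their bias–variance calculation gives a relative gain of order $N^{-1/3}$. The gain here is of the larger order $N^{-1/5}$ and is specific to censoring.

The limit problem below is a version of the approximately linear model of Sacks and Ylvisaker (1978). Its rate $N^{-2/5}$ also appears in binary response under a median restriction (Horowitz, 1993). Armstrong and Kolesár (2021) and Armstrong, Kline and Sun (2024) study how to combine valid moments with moments of bounded bias. My balancing weights follow Javanmard and Montanari (2014) and Athey, Imbens and Wager (2018).

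Relative to this work, the paper contributes a lower bound over all estimators with the exact second-order constant, and a matching construction. It follows that, under the conditions of Theorem 2, the Newey–Powell variance can be improved uniformly at relative order $N^{-1/5}$.

### 1.2 Plan of the paper

Section 2 describes the model and defines $\Lambda$ and $\kappa$. Section 3 gives the estimator and the main results. Section 4 evaluates the bound in an example, and Section 5 concludes. Proofs are in the Appendix.

*Notation.* The data are $N$ independent draws from $P=P_N$, and $p$ may grow with $N$. The Euclidean and operator norms are written $\|\cdot\|$, and $\|\cdot\|_0$ counts nonzero entries. The first coordinate vector is $e_1$, $x_+=\max(x,0)$, and $\Phi$ is the standard normal distribution function. The symbol $\tilde O$ hides powers of $\log N$.

## 2 Censored quantile regression model

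### 2.1 The selected subsample

Fix $\tau\in(0,1)$ and put $\sigma^2=\tau(1-\tau)$. Let $w=(d,x')'\in\mathbb R^p$ collect the treatment and the controls. The model is
$$y^*=w'\beta+\epsilon,\qquad Q_\tau(\epsilon\mid w)=0,\qquad y=\max(y^*,0).\tag{1}$$
Only $(y,w)$ is observed, and the target is $\theta=\beta_1$. Write $G_w$ and $g_w$ for the conditional distribution function and density of $y^*$. Put $q=w'\beta$ and $f=g_w(q)$.

Let $t=1(y>0)$, $\pi_w=P(t=1\mid w)$ and $h_\tau=1-(1-\tau)/\pi_w$. Hong's score is a treatment residual multiplied by
$$1(h_\tau>0)\Big[t\{h_\tau-1(y\le q)\}+(t-\pi_w)\frac{1-\tau}{\pi_w}\Big]=1(q>0)\{\tau-1(y\le q)\}.$$
It therefore vanishes when $q\le0$. The efficient score has the same form, with the residual replaced by the instrument $a$ in
$$J=E[1(q>0)f^2ww'],\qquad b=\frac{J^{-1}e_1}{(J^{-1})_{11}},\qquad a=f\,w'b,\qquad I=\frac{b'Jb}{\sigma^2}.\tag{2}$$
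Since $Jb$ is proportional to $e_1$, every $\gamma$ with $\gamma_1=1$ satisfies
$$\gamma'J\gamma=\sigma^2I+(\gamma-b)'J(\gamma-b).\tag{3}$$

### 2.2 Information below the censoring point

Suppose $g_w$ is $L$-Lipschitz. Linear extrapolation of $G_w$ from $0$ to $q<0$ then has error at most $Lq^2/2$. Define
$$H(u)=\sigma^{-2}E\big[a^2\,1(q\le0,\ Lq^2\le 2u|a|)\big].\tag{4}$$
This is the information in those observations whose extrapolation error can mimic a change of at most $u$ in $\theta$.

Typically $H(u)\sim\Lambda\sqrt u$ as $u\downarrow0$. For example, suppose the law of $(q,a)$ does not depend on $N$, and the conditional density $p_{q|a}$ is bounded and continuous at zero. Dominated convergence gives
$$\Lambda=\sigma^{-2}\sqrt{2/L}\;E\big[|a|^{5/2}p_{q|a}(0)\big].\tag{5}$$

Grouping these observations into $k$ cells of equal information leads to a Gaussian problem. For $k\ge1$ and $\eta>0$, let
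$$Z\sim N(\xi,\eta^{-1}\mathrm{Id}_k),\qquad \xi\in\Xi=\prod_{j=1}^k[-(j\eta)^2,(j\eta)^2].$$
Write $\partial=\sum_j\partial/\partial z_j$, and let $p_\Pi$ be the density of $Z$ when $\xi$ has prior $\Pi$ on $\Xi$.

**Definition 1.** Let
$$\kappa_{k,\eta}=\inf_\Pi\int\frac{(\partial p_\Pi)^2}{p_\Pi},\qquad \kappa=\sup_{k,\eta}\kappa_{k,\eta}.$$
A *rule* is a $C^2$ function $\varphi:\mathbb R^k\to\mathbb R$ with bounded first and second derivatives. Its *gain* is $\min_{\xi\in\Xi}\Gamma(\varphi,\xi)$, where $\Gamma(\varphi,\xi)=E_\xi[2\partial\varphi(Z)-\varphi(Z)^2]$.

**Lemma 1.** *The infimum $\kappa_{k,\eta}$ is attained and equals the supremum of the gains of all rules. With $B=(15/2)^{1/5}$,*
$$0.997<\tfrac23B\le\kappa\le\tfrac23B\,\pi^{2/5}<1.577.$$
*The gain of the linear rule $\varphi(z)=\eta\sum_j\{1-(j\eta/B)^2\}_+z_j$, with $k\eta\ge B$, tends to $2B/3$ as $\eta\to0$.*

## 3 The estimator

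### 3.1 The extrapolated score

For a candidate quantile $r$, define
$$\psi(y,r)=\begin{cases}\tau-1(y\le r),&r>0,\\ \tau-1(y=0)+(\log N)\,1(0<y\le |r|/\log N),&r\le0.\end{cases}$$
The last term estimates $|r|g_w(0)$, which approximates the unobserved mass between $r$ and $0$. Expanding $G_w(r)$ and $G_w(|r|/\log N)$ around zero gives
$$\big|E[\psi(y,r)\mid w]-\{\tau-G_w(r)\}\big|\le\Big(1+\frac1{\log N}\Big)\frac{Lr^2}{2}\,1(r<0).\tag{6}$$

### 3.2 Estimation algorithm

The inputs are $L$, a sparsity bound $s$, a norm bound $C_0$, a finite class $\mathcal F$ of functions of $w$ with values in $[0,\sqrt L]$, and a rule $\varphi$ with its $(k,\eta)$. Let $\mathcal B$ be the set of $s$-sparse vectors with entries in $N^{-2}\mathbb Z$ and norm at most $C_0$. Put $\delta=N^{-1/5}\log N$, $h=N^{-0.241}$ and $\rho_\tau(u)=u\{\tau-1(u\le0)\}$.

**Algorithm**

1. Set aside four pilot blocks of size $m=\lceil N^{0.79}\rceil$. Use one block for each of the following steps, with $E_m$ denoting its average.

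   (a) Minimize $E_m\rho_\tau(y-(w'\gamma)_+)$ over $\gamma\in\mathcal B$ to get $\hat\beta$. Put $\hat q=w'\hat\beta$.

   (b) With $K=h^{-1}1(\hat q_+<y\le\hat q_++h)$, minimize $E_m[1(\hat q>-2\delta)(K-f_1)^2]$ over $f_1\in\mathcal F$ to get $\hat f$.

   (c) Minimize $E_m[1(\hat q>0)\hat f^2(w'\gamma)^2]$ over $\gamma\in\mathcal B$ with $\gamma_1=1$ to get $\hat b$. Put $\hat a=\hat f\,w'\hat b$.

   (d) Put $\hat\Lambda=N^{1/5}\sigma^{-2}E_m[\hat a^21(\hat q\le0,\ L\hat q^2\le2N^{-2/5}|\hat a|)]$ and $\hat\Delta=(N\hat\Lambda)^{-2/5}$.

2. Among the remaining $n=N-4m$ observations, form the selected set $\mathcal S=\{\hat q>0\}$ and the cells
$$C_j=\Big\{\hat q<0,\ \ (j-1)^2\eta^2<\frac{L\hat q^2}{2\hat\Delta|\hat a|}\le j^2\eta^2\Big\},\qquad j=1,\dots,k.$$
Put $A_j=\sum_{C_j}\hat a_i^2$, $\ell_j=A_j^{-1}\sum_{C_j}\hat a_i\hat f_iw_i$ and $\ell_0=e_1$.

3. For $j=0,\dots,k$, let $\omega_j$ minimize $\sum_{\mathcal S}\omega_i^2$ subject to
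$$\Big\|\frac1n\sum_{\mathcal S}\omega_i\hat f_iw_i-\ell_j\Big\|_\infty\le\lambda_j,\qquad\max_i|\omega_i|\le N^{0.01},$$
where $\lambda_0=N^{-2/5}$ and $\lambda_j=N^{-1/5}$ for $j\ge1$.

4. With $\psi_i=\psi(y_i,\hat q_i)$, compute
$$Q_j=\frac1n\sum_{\mathcal S}\omega_{ji}\psi_i,\qquad \hat Z_j=\frac1{\hat\Delta}\Big(\frac1{A_j}\sum_{C_j}\hat a_i\psi_i-Q_j\Big),\qquad\hat V=\frac{\sigma^2}{n^2}\sum_{\mathcal S}\omega_{0i}^2.$$
Report
$$\hat\theta=\hat\beta_1+Q_0+(\hat V/\hat\Delta)\,\varphi(\hat Z_1,\dots,\hat Z_k),$$
projected onto $[-C_0,C_0]$. If a step is undefined, report zero.

**Comment 1. The correction term.** The sum $\hat\beta_1+Q_0$ is a debiased estimator based on the selected subsample. Each $\hat Z_j$ compares a cell of discarded observations with what the selected subsample predicts for it.

**Comment 2. The pilot stage.** The pilot uses $o(N^{4/5})$ observations, so its cost does not affect the bound. The finite searches and tuning sequences are chosen to prove attainability. I make no claim about their computational cost or small-sample performance.

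### 3.3 Asymptotic properties

#### 3.3.1 Regularity conditions

The positive constants $c,C,C_0,L,\Lambda$ do not depend on $N$.

*Condition L.* Model (1) holds, every $g_w$ is $L$-Lipschitz on $\mathbb R$, and $f\ge c$.

*Condition M.* (1) $P(|w'u|>t)\le2e^{-ct^2}$ for all unit vectors $u$ and all $t>0$. (2) The smallest eigenvalue of $J$ is at least $c$. (3) $\limsup_N\max(\|\beta\|,\|b\|)<C_0$.

*Condition N.* (1) $P(|q|\le u)\le Cu$ for $u\ge N^{-1/3}$. (2) $N^{1/5}H(uN^{-2/5})\to\Lambda\sqrt u$ for every $u>0$.

*Condition AS.* $\|\beta\|_0\le s$, and some $\bar b$ satisfies $\bar b_1=1$, $\|\bar b\|_0\le s$ and $\|\bar b-b\|=o(N^{-1/10})$.

*Condition D.* $\min_{f_1\in\mathcal F}E(f_1-f)^2=O(N^{-1/2})$ and $s\log(pN)+\log|\mathcal F|=O(N^{1/15})$.

Condition L is the Lipschitz form of Hong's Condition AS(3), and it implies $g_w\le\sqrt L$. It also gives $|\pi_w-(1-\tau)|\asymp\min(|q|,1)$, so N(1) plays the role of Hong's margin condition. Condition M(2) is Powell's rank condition. Condition AS is vacuous when $s=p$. A grid of constants serves as $\mathcal F$ when the errors are independent of $w$.

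These conditions and Hong's are not nested. I use an exactly linear quantile and lighter tails, and I impose no model on $\pi_w$ or on other quantiles.

#### 3.3.2 Main results

Let $\mathcal U_N$ be the set of laws $\tilde P$ that follow (1), have the same covariate distribution as $P_N$, have $L$-Lipschitz latent densities, and satisfy
$$\tilde f\ge c/2,\qquad\|\tilde\beta\|_0\le2s,\qquad\|\tilde\beta-\beta\|\le N^{-3/8},\qquad E(\tilde f-f)^2\le N^{-1/2}.$$
Recall that $\mathcal I_N(\kappa)=NI+\kappa(N\Lambda)^{4/5}$. The first result needs no restriction on the growth of $s$ or $p$.

**Theorem 1.** *Suppose $P_N$ satisfies Conditions L, M, N and AS, and its latent densities are $L_0$-Lipschitz for a fixed $L_0<L$. Then, for every $z>0$,*
$$\inf_{\check\theta}\sup_{\tilde P\in\mathcal U_N}\mathcal I_N(\kappa)\,E_{\tilde P}(\check\theta-\tilde\beta_1)^2\ge1-o(N^{-1/5}),\tag{7}$$
$$\sup_{\check\theta}\inf_{\tilde P\in\mathcal U_N}\tilde P\big(|\check\theta-\tilde\beta_1|\le z\,\mathcal I_N(\kappa)^{-1/2}\big)\le2\Phi(z)-1+o(N^{-1/5}).\tag{8}$$
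*Here $\check\theta$ ranges over all estimators, which may depend on $P_N$. If $\check\theta$ uses the outcome $y_i$ only when $w_i'\beta>0$, both bounds hold with $\kappa$ replaced by zero.*

The estimator of Section 3.2 uses only its stated inputs. The next result holds along every sequence $P_N$ satisfying the conditions, and is uniform in that sense.

**Theorem 2.** *Suppose $P_N$ satisfies Conditions L, M, N, AS and D, and let $\varphi$ have gain $\kappa'\ge0$. Then*
$$\mathcal I_N(\kappa')\,E(\hat\theta-\theta)^2\le1+o(N^{-1/5}),$$
*and, locally uniformly in $z>0$,*
$$P\big(|\hat\theta-\theta|\le z\,\mathcal I_N(\kappa')^{-1/2}\big)\ge2\Phi(z)-1-o(N^{-1/5}).$$
*The coverage bound also holds with the estimate $\hat V^{-1}+\kappa'\hat\Delta^{-2}$ in place of $\mathcal I_N(\kappa')$.*

By Lemma 1, $\kappa'$ can be taken arbitrarily close to $\kappa$.

**Corollary 1.** *Under the assumptions of Theorem 1 and Condition D, the left side of (7) equals $1+o(N^{-1/5})$ and the left side of (8) equals $2\Phi(z)-1+o(N^{-1/5})$.*

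**Comment 3. Knowledge of $L$.** By (4), $\Lambda$ is proportional to $L^{-1/2}$. Theorem 1 therefore shows that no procedure secures a fixed positive multiple of $N^{4/5}$ for all Lipschitz constants at once. The gain rests on a bound for the smoothness of the latent density just below the censoring point.

## 4 Numerical example

Let $x$ consist of an intercept and standard normal controls. Let $d$ and $\epsilon$ be standard normal, with all these variables independent. Take $\tau=1/2$ and $\theta=0$, and let $q$ equal one of the normal controls. The normal density has Lipschitz constant about $0.242$, so $L=1/4$ is admissible.

Here $b=e_1$, $a=d/\sqrt{2\pi}$ and $I=1/\pi$. Formula (5) gives $\Lambda\approx0.560$, so
$$\mathcal I_N(\kappa)/(NI)\approx1+1.97\,\kappa N^{-1/5}.$$
Even at the lower bound for $\kappa$, the second term is about 31 percent at $N=10^4$ and 12 percent at $N=10^6$. These figures evaluate the asymptotic formula and are not finite-sample guarantees. They show how slowly the term vanishes.

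## 5 Conclusion

Under Lipschitz smoothness and the rank, margin and complexity conditions above, the observations omitted from the usual score add information $\kappa(N\Lambda)^{4/5}$, and no method extracts more. The constant $\kappa$ is characterized by a variational problem, for which I have bounds but no closed form. I do not claim that the sparsity exponent $1/15$ in the attainability result is optimal.

# Appendix

## Notation

In the proofs $c$ and $C$ may change from line to line, and $N$ is large. For a unit vector $u$, Condition M makes the probability of $|w'u|>\log N$ smaller than every power of $1/N$, uniformly in $u$. The same holds for the contribution of this event to moments of linear forms. I call such events *negligible* and drop them.

Put $\Delta=(N\Lambda)^{-2/5}$. Condition N(2) and monotonicity give
$$N\Delta^2H(\Delta u^2)\to u\quad\text{locally uniformly in }u\ge0.\tag{9}$$

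## A Proof of the theoretical results

### A.1 Proof of Lemma 1

Integration by parts gives
$$\int\Gamma(\varphi,\xi)\,d\Pi=\int\frac{(\partial p_\Pi)^2}{p_\Pi}-\int\Big(\varphi+\frac{\partial p_\Pi}{p_\Pi}\Big)^2p_\Pi.$$
Rules are dense in $L^2(p_\Pi)$, so the supremum over $\varphi$ is the first term on the right. The left side is concave in $\varphi$, and it is affine and continuous on the weakly compact convex set of priors. The minimax theorem of Fan (1953) allows the minimum and supremum to be exchanged, which proves the first claim.

For the linear rule, put $K(u)=(1-u^2/B^2)_+$. Its gain converges to
$$2\int_0^\infty K-\int_0^\infty K^2-\Big(\int_0^\infty u^2K\Big)^2=\frac45B-\frac4{225}B^6=\frac23B.$$

For the upper bound, draw $t$ from $\varpi_T(t)=T^{-1}\cos^2(\pi t/(2T))$ on $[-T,T]$, whose Fisher information is $\pi^2/T^2$. Put $m_j=\{1-(j\eta)^2/T\}_+$ and $\xi_j=-t(1-m_j)$, so that $\xi\in\Xi$. Define
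$$S=\frac{\varpi_T'(t)}{\varpi_T(t)}+\eta\sum_jm_j(Z_j-\xi_j).$$
Integration by parts in $t$ and in $Z$ gives $E[S\varphi(Z)]=E[\partial\varphi(Z)]$. The gain of any rule is therefore at most
$$E[2S\varphi-\varphi^2]\le ES^2=\frac{\pi^2}{T^2}+\eta\sum_jm_j^2\le\frac{\pi^2}{T^2}+\frac8{15}\sqrt T.$$
Taking $T^{5/2}=15\pi^2/2$ completes the proof. ∎

### A.2 Auxiliary lemmas

**Lemma 2.** *Assume Conditions L, M and N. Let $\tilde\beta$ and $\tilde f$ be nonrandom, with*
$$\|\tilde\beta-\beta\|=O(N^{-0.36}),\qquad0\le\tilde f\le\sqrt L,\qquad E[(\tilde f-f)^21(q>-\delta)]=O(N^{-0.48}).$$
*Put $\tilde q=w'\tilde\beta$ and define $\tilde J$ as in (2). Then $\|\tilde J-J\|=\tilde O(N^{-0.24})$. If also $\|\tilde b-b\|=O(N^{-0.1})$, the function $\tilde H$ formed from $\tilde q$ and $\tilde a=\tilde f\,w'\tilde b$ satisfies N(2) with the same $\Lambda$.*

*Proof.* Outside a negligible event,
$$|\tilde q-q|\le N^{-1/3},\qquad|w'(\tilde b-b)|=\tilde O(N^{-0.1}),\qquad|a|+|\tilde a|=O(\log N).$$
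The signs of $q$ and $\tilde q$ then differ only if $|q|\le N^{-1/3}$. For each unit vector $u$, up to a negligible term,
$$|u'(\tilde J-J)u|\le C\log^2N\,\big\{E[|\tilde f-f|1(q>0)]+P(|q|\le N^{-1/3})\big\}=\tilde O(N^{-0.24}).$$

Now fix a scalar $u>0$. The events defining $H(uN^{-2/5})$ and $\tilde H(uN^{-2/5})$ lie in the strip $|q|<\delta$. Remove three subsets of this strip in turn:

- The set $|q|\le N^{-0.3}$ has probability $O(N^{-0.3})$.
- The set $|\tilde f-f|>N^{-0.1}$ has probability $O(N^{-0.28})$.
- The remaining set with $|a|\le N^{-0.05}$ has probability $O(\delta)$, and $a^2+\tilde a^2=O(N^{-0.1})$ on it.

Each contributes $o(N^{-1/5})$ to both functions. On what is left, $\tilde q/q\to1$ and $\tilde a/a\to1$ uniformly. For every $\varepsilon>0$, $\tilde H(uN^{-2/5})$ thus lies between the two values $(1\pm\varepsilon)H((1\pm\varepsilon)uN^{-2/5})+o(N^{-1/5})$. ∎

**Lemma 3.** *Under the conditions of Theorem 2, outside an event of probability $O(N^{-2})$,*
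$$\|\hat\beta-\beta\|=O(N^{-0.361}),\qquad E_w[(\hat f-f)^21(q>-\delta)]=O(N^{-0.482}),$$
$$\|\hat b-b\|=o(N^{-0.1}),\qquad\hat\Lambda=\Lambda+o(1).$$
*Here $E_w$ integrates over a new draw of $w$.*

*Proof.* Put $r=(N^{1/15}/m)^{1/2}=O(N^{-0.3616})$. Note that $\log|\mathcal B|=O(N^{1/15})$, and that $\beta$ and $\bar b$ are within $1/N$ of their roundings in $\mathcal B$.

(a) The excess population loss at $\gamma$ is
$$E\int_{q_+}^{(w'\gamma)_+}\{G_w(y)-\tau\}\,dy.$$
The inner integral is always nonnegative. For a small constant $c_1$, it is at least $c\min(|w'(\gamma-\beta)|,c_1)^2$ when $q>c_1$. By M and N(1), there are $c_1$ and $C_1$ such that
$$E[(w'u)^21(q>c_1,\ |w'u|\le C_1)]\ge c$$
for all unit vectors $u$. Since $\|\gamma-\beta\|\le2C_0$, the excess loss is at least $c\|\gamma-\beta\|^2$.

The loss difference is bounded by the sub-Gaussian variable $|w'(\gamma-\beta)|$. A union bound makes its sampling error at most $Cr\|\gamma-\beta\|$ throughout $\mathcal B$. Hence $c\|\hat\beta-\beta\|^2\le Cr\|\hat\beta-\beta\|+C/N$, which gives the first rate.

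(b) Condition on $\hat\beta$, put $f^\circ=E[K\mid w]$, and take $L^2$ norms over $\{\hat q>-2\delta\}$. We have
$$|f^\circ-f|\le L\{h+|\hat q-q|+|\hat q|1(\hat q<0)\},$$
so $\|f^\circ-f\|^2=O(h^2+r^2+\delta^3)$. The difference of squared losses between $f_1$ and $f^\circ$ has mean $\|f_1-f^\circ\|^2$. It is bounded by $C/h$, and its second moment is at most $C/h$ times its mean. Bernstein's inequality and a union bound give
$$\|\hat f-f^\circ\|^2\le C\big(\min_{\mathcal F}\|f_1-f^\circ\|^2+r^2/h\big)=O(N^{-0.482}).$$
The set $\{q>-\delta\}$ lies in $\{\hat q>-2\delta\}$ up to a negligible event.

(c) By Lemma 2 and Bernstein's inequality, the criterion is within $\tilde O(N^{-0.24})$ of $\gamma'J\gamma$ throughout $\mathcal B$. Then (3) gives
$$c\|\hat b-b\|^2\le C\|\bar b-b\|^2+\tilde O(N^{-0.24})=o(N^{-1/5}).$$

(d) By Lemma 2 the conditional mean of $\hat\Lambda$ tends to $\Lambda$. Its sampling error is $O(N^{1/5}r)=o(1)$. ∎

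### A.3 Proof of Theorem 1

Put $v=w'\bar b$. In this proof $a$ denotes $fv$. Lemma 2 shows that (9) remains valid, and (3) gives $E[1(q>0)a^2]=\sigma^2I+o(N^{-1/5})$. I suppress the subscript on $G_w$ and $g_w$.

Fix $k$ and $\eta$ such that $M=(k+2)\eta$ is large, and put $T=M\Delta$. For $|t|\le T$ and $\xi\in\Xi$, I construct a law in $\mathcal U_N$ with coefficient $\beta+t\bar b$. Its conditional quantile is $q_t=q+tv$ and its target is $\theta+t$.

**Step 1. A tilt of the distribution.** Put $\gamma=N^{-1/4}$. Let $\chi(x)$ be $(x-\tau)/\gamma$ clipped to $[-1,1]$, divided by $\tau-\gamma/2$ for $x<\tau$ and by $1-\tau-\gamma/2$ for $x\ge\tau$. With $F(x)=\int_0^x\chi$,
$$F(\tau)=-1,\qquad F(1)=0,\qquad\int_0^1\chi^2=\sigma^{-2}+O(\gamma).$$
Define $G^\alpha=G+\alpha F(G)$, with density $g^\alpha=g\{1+\alpha\chi(G)\}$. If $\alpha=\tilde O(\Delta)$, this is a probability density with Lipschitz constant at most $L_0+O(|\alpha|/\gamma)<L$.

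**Step 2. The least favorable laws.** When $|v|>\log N$, shift the latent law by $tv$. This event is negligible. For the other $w$ with $q\le0$, put $u(w)=\{Lq^2/(2\Delta|a|)\}^{1/2}\in[0,\infty]$, with $0/0=0$. There are three cases.

*Region $R_0$: $q>0$, or $q\le 0$ and $u\le2\eta$.* Use the latent law $G^{\alpha_t}$ with
$$\alpha_t=-\frac{G(q_t)-\tau}{F(G(q_t))}.$$
Its $\tau$-quantile is exactly $q_t$, and its density there is $f+\tilde O(\Delta)$. Differentiation gives $d\alpha_t/dt=a\{1+\tilde O(\Delta)\}$.

*Region $R_j$, $1\le j\le k$: $q<0$ and $(j+1)\eta<u\le(j+2)\eta$.* Put
$$\alpha=G(0)+qg(0)-\tau+a(t+\Delta\xi_j).$$
Here $q^2\asymp\Delta|a|$, so $|q|<\delta$ and $|\alpha|+|tv|=O(q^2)$. Also $F(G(0))=-1+O(|q|)$ and $g(0)=f+O(|q|)$. Consequently
$$G^\alpha(0)+q_tg^\alpha(0)-\tau=-a\Delta\xi_j+O(|q|^3).$$
Now $|a\Delta\xi_j|\le\{j/(j+1)\}^2Lq^2/2$ and $q_t/q\to1$. The number $\varsigma$ defined by
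$$G^\alpha(0)+q_tg^\alpha(0)+\varsigma q_t^2/2=\tau$$
therefore satisfies $|\varsigma|\le L$. With $\lambda=\{g^\alpha(0)+\varsigma q_t\}/f=1+O(|q|)$, take the latent density
$$\tilde g(y)=\begin{cases}g^\alpha(y),&y\ge0,\\ g^\alpha(0)+\varsigma y,&q_t\le y<0,\\ \lambda g(q+\lambda(y-q_t)),&y<q_t.\end{cases}$$
The pieces are nonnegative, join continuously and are $L$-Lipschitz. Their masses are $1-G^\alpha(0)$, $G^\alpha(0)-\tau$ and $\tau$. Thus the quantile is $q_t$, the density there is $f+O(|q|)$, and the observed outcome has the censored law of $G^\alpha$.

*Region $R_\infty$: $q<0$ and $u>M$.* Put $r=\min(|q|/2,c_1)$, where the constant $c_1$ is small enough that $g\ge f/2$ on $[q-2c_1,q+2c_1]$. We have $|tv|\le Cq^2/M$ and $|tv|=o(1)$. Hence $|tv|\le Cr^2/M\le r$, with $C$ independent of $M$. Use the distribution function
$$G(y)-\{G(q_t)-\tau\}\{1-(y-q_t)^2/r^2\}_+^3.$$
It equals $\tau$ at $q_t$ and has density $g(q_t)$ there. It differs from $G$ only on $[q-2r,q+2r]\subset(-\infty,0]$, so the observed law is unchanged. The density and its Lipschitz constant change by $O(1/M)$, which is admissible for large $M$.

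In all cases $\tilde f=f+o(1)$ uniformly, and $E(\tilde f-f)^2=\tilde O(\Delta^2+\delta^3)$. The constructed laws therefore belong to $\mathcal U_N$.

**Step 3. Fisher information.** Up to a negligible total variation error, the outcomes can be generated as $y_i=\{G_{w_i}^{-1}(U_i)\}_+$. Given the covariates, the $U_i$ are independent with densities $1+\alpha_i\chi$ on $[0,1]$, and $\alpha_i=0$ outside $R_0\cup\dots\cup R_k$. Revealing the $U_i$ can only help the estimator. So can projecting it onto $[\theta-T,\theta+T]$, after which the loss is bounded and negligible events do not affect the risk.

By (9) and Hoeffding's inequality, with probability $1-O(N^{-2})$,
$$\sigma^{-2}\sum_{R_0}a_i^2=NI+(2\eta+o(1))\Delta^{-2},\qquad\sigma^{-2}\sum_{R_j}a_i^2=(\eta+o(1))\Delta^{-2}.\tag{10}$$
Condition on such covariates, whose law does not depend on $(t,\xi)$. Draw $t\sim\varpi_T$ and, independently, $\xi$ from a prior $\Pi$ attaining $\kappa_{k,\eta}$.

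Given $t$, the informative data form two independent blocks. Let $p_t$ be the density of the block $R_0$. Let $m_t$ be the density of the block $R_1\cup\dots\cup R_k$, averaged over $\Pi$.

Because $N\gamma+\tilde O(N\Delta)=o(\Delta^{-2})$, the Fisher information of $p_t$ is $\mathcal I_0+o(\Delta^{-2})$ uniformly in $t$, where
$$\mathcal I_0=NI+2\eta\Delta^{-2}.$$

For the second block, take any sequence $t=t_N\in[-T,T]$. Put
$$\zeta_i=\frac{\Delta a_i\chi(U_i)}{1+\alpha_i\chi(U_i)}\bigg|_{\xi=0},\qquad Y_j=\sum_{R_j}\zeta_i.$$
Under $\xi=0$ the $\zeta_i$ are independent, centered and uniformly $o(1)$. By (10), $\sum_{R_j}\zeta_i^2\to\eta$ in probability and $Y\Rightarrow N(0,\eta\,\mathrm{Id}_k)$. The likelihood ratio of $\xi$ to $0$, and $\Delta$ times the score for $t$, are
$$\mathcal L_\xi=\prod_j\prod_{R_j}(1+\xi_j\zeta_i)=\exp\{\xi'Y-\eta\|\xi\|^2/2+o_P(1)\},$$
$$S_\xi=\sum_j\sum_{R_j}\frac{\zeta_i}{1+\xi_j\zeta_i}=\sum_j(Y_j-\eta\xi_j)+o_P(1).$$
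Both expansions are uniform on $\Xi$.

The score of $m_t$, multiplied by $\Delta$, is $\int S_\xi\mathcal L_\xi\,d\Pi\big/\int\mathcal L_\xi\,d\Pi$. By Le Cam's first and third lemmas, under $m_t$ it converges in law to $-\partial p_\Pi(Z)/p_\Pi(Z)$ with $Z\sim p_\Pi$. It is a conditional expectation of $S_\xi$, which has a bounded fourth moment under $\xi$. Its second moment therefore tends to $\kappa_{k,\eta}$.

As the sequence $t_N$ was arbitrary, this convergence is uniform. With $\nu_t=\varpi_T(t)m_t$,
$$\mathcal I_1:=\iint\frac{(\partial_t\nu_t)^2}{\nu_t}=\big(\pi^2/M^2+\kappa_{k,\eta}+o(1)\big)\Delta^{-2}.$$
It follows that
$$\mathcal I_0+\mathcal I_1\le NI+\big(\kappa+2\eta+\pi^2/M^2+o(1)\big)(N\Lambda)^{4/5}.\tag{11}$$

**Step 4. Mean squared error.** For a smooth family and a prior vanishing at its endpoints, the van Trees inequality (Gill and Levit, 1995) bounds the Bayes risk below by the reciprocal of the prior information plus the average Fisher information. Here that bound is $1/\{\mathcal I_0+\mathcal I_1+o(\Delta^{-2})\}$. Since $\eta$ can be arbitrarily small and $M$ arbitrarily large, (11) proves (7).

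**Step 5. Coverage.** I use the pairing argument of Ziv and Zakai (1969). Put $l=z\,\mathcal I_N(\kappa)^{-1/2}$, $l'=l(1+1/N)$ and $t'=t+2l'$. For any estimator $\check t$ of $t$, the events $\{\check t>t+l\}$ and $\{\check t<t'-l\}$ cover the sample space. The Bayes probability of missing $t$ is therefore at least
$$\iint\min(\nu_tp_t,\ \nu_{t'}p_{t'}),\tag{12}$$
where the integral is over $t$ and the data.

For $t,t'\in[-T,T]$, $\log(p_{t'}/p_t)$ is a sum of independent terms of size $\tilde O(N^{-1/2})$. Put $\mu=2l'\mathcal I_0^{1/2}$. By (10), under the two laws this sum has mean $\mp\mu^2/2+o(N^{-1/5})$ and variance $\mu^2+o(N^{-1/5})$. The Berry–Esseen theorem gives, uniformly in $t$ and in $x,y\ge0$,
$$\int\min(xp_t,yp_{t'})=\Psi(x,y)+(x+y)\,o(N^{-1/5}),$$
where $\Psi(x,y)=\int\min\{x\Phi'(u),y\Phi'(u-\mu)\}\,du$. I claim that
$$\Psi(x,y)\ge\Phi(-\mu/2)(x+y)-\frac{2\Phi'(\mu/2)}{\mu}(\sqrt x-\sqrt y)^2.\tag{13}$$

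By homogeneity and continuity it suffices to consider
$$\Psi_1(\lambda):=\Psi(e^\lambda,e^{-\lambda})=e^\lambda\Phi\Big(-\frac\mu2-\frac{2\lambda}\mu\Big)+e^{-\lambda}\Phi\Big(-\frac\mu2+\frac{2\lambda}\mu\Big).$$
This function is even, and
$$\Psi_1''-\Psi_1=-\frac4\mu\Phi'(\mu/2)e^{-2\lambda^2/\mu^2}\ge-\frac4\mu\Phi'(\mu/2).$$
Variation of constants gives $\Psi_1(\lambda)\ge\Psi_1(0)\cosh\lambda-(4/\mu)\Phi'(\mu/2)(\cosh\lambda-1)$, which is (13).

Apply these bounds with $x=\nu_t$ and $y=\nu_{t'}$, setting $\nu_t=0$ for $|t|>T$. The Cauchy–Schwarz inequality gives $\iint(\sqrt{\nu_{t'}}-\sqrt{\nu_t})^2\le l'^2\mathcal I_1$. Thus (12) is at least
$$2\Phi(-\mu/2)-\frac\mu2\Phi'(\mu/2)\frac{\mathcal I_1}{\mathcal I_0}-o(N^{-1/5})=2\Phi\big(-l\sqrt{\mathcal I_0+\mathcal I_1}\big)-o(N^{-1/5}).$$
Together with (11), this proves (8).

Finally, an estimator that uses outcomes only when $q>0$ does not depend on the second block. Deleting that block removes $\kappa_{k,\eta}$ from $\mathcal I_1$, which proves the last assertion. ∎

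### A.4 Proof of Theorem 2

Fix any sequence of pilot samples satisfying the conclusions of Lemma 3. Let $\tilde J$ be the population matrix of Lemma 2 for $(\hat\beta,\hat f)$. Write $\langle\omega,\omega'\rangle=n^{-1}\sum_{\mathcal S}\omega_i\omega_i'$, with norm $\|\cdot\|_n$, and put $A=\sigma^2I=1/(J^{-1})_{11}$.

**Step 1. The weights.** Lemma 2 and (9) give
$$E_w[\hat a^21_{C_j}]=\frac{\sigma^2\eta+o(1)}{N\Delta^2}\asymp N^{-1/5}.$$
Put $\bar\ell_0=e_1$ and $\bar\ell_j=E_w[\hat a\hat fw1_{C_j}]/E_w[\hat a^21_{C_j}]$. Up to a negligible event the cells lie in $\{|q|<\delta\}$. Hence $|u'\bar\ell_j|=\tilde O(N^{1/5}\delta)$ for unit vectors $u$, and $\|\bar\ell_j\|=\tilde O(1)$.

Consider the trial weights $\omega^*_{ji}=\hat f_iw_i'\tilde J^{-1}\bar\ell_j$. Since $\log p=O(N^{1/15})$, the Bernstein and Hoeffding inequalities give the following, outside an event of probability $O(N^{-2})$:

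- For $j\ge1$, $A_j=(\sigma^2\eta+o(1))\Delta^{-2}$ and $\|\ell_j-\bar\ell_j\|_\infty=\tilde O(N^{-4/15})$.
- $\max_i|\omega^*_{ji}|=\tilde O(1)$ and $\|n^{-1}\sum_{\mathcal S}\omega^*_{ji}\hat f_iw_i-\bar\ell_j\|_\infty=\tilde O(N^{-7/15})$.
- $\|\omega_0^*\|_n^2=(\tilde J^{-1})_{11}+O(N^{-7/15})$ and $\|\hat a\|_n^2=\hat b'\tilde J\hat b+O(N^{-7/15})$.
- $\max_i|\hat q_i-q_i|=\tilde O(N^{-0.361})$ and $\max_i|\hat a_i|=O(\log N)$.
- $n^{-1}\sum_i(\hat f_i-f_i)^21(q_i>-\delta)=O(N^{-0.482})$.

Condition on such covariates from now on. The trial weights are feasible, so $\|\omega_j\|_n=\tilde O(1)$ and $\|\omega_0\|_n^2\le1/A+o(N^{-1/5})$. By (3) and Lemmas 2 and 3, $\|\hat a\|_n^2=A+o(N^{-1/5})$.

For every $j$ we have $\ell_j'\hat b=1$. The balance constraint and $\|\hat b\|_1\le C_0\sqrt s$ give $\langle\omega_j,\hat a\rangle=1+O(\lambda_jN^{1/30})$. Therefore
$$0\le\|\omega_0-\hat a/A\|_n^2=\|\omega_0\|_n^2-1/A+o(N^{-1/5})\le o(N^{-1/5}).$$
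Using also $n/N=1-o(N^{-1/5})$, we obtain
$$\hat V=\frac{1+o(N^{-1/5})}{NI},\qquad\langle\omega_0,\omega_j\rangle=\frac1A+o(1).\tag{14}$$

**Step 2. Means and variances.** By (6) and Taylor's theorem, for observations in $\mathcal S$ or in a cell,
$$E\psi_i=\hat f_iw_i'(\beta-\hat\beta)+\varrho_i+r_i.$$
Here $\varrho_i=0$ on $\mathcal S$, and $|\varrho_i|\le(1+1/\log N)\hat\Delta(j\eta)^2|\hat a_i|$ on $C_j$. The remainder satisfies
$$|r_i|\le|\hat f_i-f_i|\,|\hat q_i-q_i|+L(\hat q_i-q_i)^2/2,$$
so $(n^{-1}\sum r_i^2)^{1/2}=\tilde O(N^{-0.602})$. Uniformly in $i$, the variance of $\psi_i$ is $\sigma^2+\tilde O(N^{-0.361})$ on $\mathcal S$. It is $\sigma^2+o(1)$ on the cells, because the extrapolation term has second moment $O(\delta\log N)$.

Since $\|\hat\beta-\beta\|_1=O(N^{-0.32})$, the balance constraints and the Cauchy–Schwarz inequality yield
$$\hat\beta_1+EQ_0-\theta=o(N^{-3/5}),\qquad E\hat Z_j=\frac{\sum_{C_j}\hat a_i\varrho_i}{\hat\Delta A_j}+o(1).\tag{15}$$
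In particular, $|E\hat Z_j|\le(j\eta)^2+o(1)$.

Put $\varepsilon=\hat V^{1/2}/\hat\Delta\asymp N^{-1/10}$, and define
$$X=\frac{Q_0-EQ_0}{\hat V^{1/2}},\qquad D_j=\frac{Q_j-EQ_j}{\hat V^{1/2}},\qquad W=\hat Z+\varepsilon D.$$
By (14), $EX^2=1+o(\varepsilon^2)$ and $E[XD_j]=1+o(1)$. By Hoeffding's inequality, each $D_j$ is sub-Gaussian with parameter $\tilde O(1)$.

The vector $W$ depends only on outcomes in the cells, so it is independent of $(X,D)$. Its coordinates are independent sums with variances tending to $1/\eta$ and centered summands of size $\tilde O(\Delta)$. By (15), every subsequence has a further subsequence along which
$$W\Rightarrow N(\xi,\eta^{-1}\mathrm{Id}_k)\quad\text{for some }\xi\in\Xi,$$
with bounded fourth moments. It suffices to argue along such a subsequence.

**Step 3. Risk and coverage.** Projection onto $[-C_0,C_0]$ can only reduce the error, so I omit it. Taylor's theorem and (15) give
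$$\mathcal T:=\frac{\hat\theta-\theta}{\hat V^{1/2}}=X+b_N+\varepsilon\varphi(W)-\varepsilon^2\nabla\varphi(W)'D+R,$$
where $b_N=o(\varepsilon)$ is nonrandom and $|R|\le C\varepsilon^3\|D\|^2$. The remainder $R$ is $o(\varepsilon^2)$ in $L^2$, and also outside an event of probability $O(N^{-2})$.

Given $W$, the variable $\mathcal T-R$ is a sum of independent terms whose centered values are $O(N^{-0.49})$. Its mean and variance are
$$\mu_W=b_N+\varepsilon\varphi(W),\qquad v_W=1-2\varepsilon^2\partial\varphi(W)+o(\varepsilon^2),$$
with the last error uniform in $W$. Hence
$$E\mathcal T^2=1-\varepsilon^2\Gamma(\varphi,\xi)+o(\varepsilon^2).$$

For $v$ near one, a normal variable with mean $\mu$ and variance $v$ lies in $[-x,x]$ with probability
$$2\Phi(x)-1-x\Phi'(x)(\mu^2+v-1)+O\{\mu^4+(v-1)^2\}.$$
The Berry–Esseen theorem, applied conditionally on $W$, has error $O(N^{-0.49})$. Therefore, locally uniformly in $x>0$,
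$$P(|\mathcal T|\le x)=2\Phi(x)-1+x\Phi'(x)\,\varepsilon^2\Gamma(\varphi,\xi)+o(\varepsilon^2).$$

Now $\Gamma(\varphi,\xi)\ge\kappa'$. By (14), both $\hat V\mathcal I_N(\kappa')$ and $\hat V(\hat V^{-1}+\kappa'\hat\Delta^{-2})$ equal $1+\kappa'\varepsilon^2+o(\varepsilon^2)$. Substitution proves all the assertions conditionally.

The sequences of pilots and covariates were arbitrary within the stated events, so the errors are uniform on those events. Their complements have probability $O(N^{-2})$, and the squared error is bounded by $4C_0^2$. They do not affect either expansion. ∎

### A.5 Proof of Corollary 1

Take any sequence $\tilde P_N\in\mathcal U_N$. The first part of Lemma 2 shows that its $J$, and hence its $b$ and $I$, differ from those of $P_N$ by $\tilde O(N^{-0.24})$. The second part gives N(2) with the same $\Lambda$. Condition N(1) persists because $|\tilde q-q|\le N^{-1/3}$ outside a negligible event.

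Conditions L, M, AS and D persist with adjusted $c$ and $C$, the same $\bar b$ and $\mathcal F$, and sparsity $2s$. Theorem 2 therefore applies along $\tilde P_N$, with $N\tilde I=NI+o(N^{4/5})$. Choosing nearly worst-case sequences makes its bounds uniform on $\mathcal U_N$. Let $\kappa'\uparrow\kappa$ by Lemma 1, and combine with Theorem 1. ∎
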